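# Exact distribution-free change-point detection for dependent data with repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests assume independent observations and treat repeated values as an obstacle. We show that repeats allow the independence assumption to be dropped. Our null hypothesis contains every time-homogeneous Markov chain of order $k$ on a countable set, with no stationarity or mixing assumption. Conditioning on the transition counts gives an exact test. We prove that these counts leave long stretches of a stationary chain asymptotically exchangeable, provided only that two independent stretches of length $o(n)$ share a block of $k$ values with probability tending to one. Under this condition, exactness costs no power against contiguous alternatives for edge-count scans on independent data, or for cumulative sum statistics obeying an invariance principle, when the null limit is continuous. Without a repeated block, no valid test has power beyond its level. For a fixed finite, irreducible, aperiodic chain, the two regimes meet at $k=2\log n/H_2$, where $H_2$ is the Rényi entropy rate of order two. A second exact test handles non-local changes. For fixed $k$, it attains the minimax sample size $K^{k/2}+K^{2/3}\theta^{-4/3}+K^{1/2}\theta^{-2}$ for detecting an interior change of total variation between $\theta$ and $1/2$ in independent data on $K$ values.

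## 1 Introduction

### 1.1 Background

Networks, rankings and other discrete objects are often recorded over time, and one wants to know whether the mechanism producing them has changed. We study the offline problem for observations $y_1,\ldots,y_n$ in a countable set $\mathcal Y$. Nonparametric methods usually take the observations to be independent and identically distributed under the null. We test the larger null hypothesis

$$H_0:\ y_1,\ldots,y_n \text{ is a time-homogeneous Markov chain of order } k \tag{1}$$

against the alternative

$$H_1:\ \text{the transition probabilities change at an unknown time }\tau. \tag{2}$$

Write $\mathcal M_k$ for the set of laws in (1). The law of the first $k$ values and the transition probabilities are arbitrary.

Tests for dependent data usually estimate a long-run variance or permute blocks, and their level holds asymptotically under a bound on the dependence. See Chen (2019) for graph-based statistics. Some restriction is needed, since no procedure consistently decides whether two stationary ergodic samples have the same law (Ryabko, 2010).

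The class $\mathcal M_k$ restricts only the length of the memory, and it is not clear that anything can be detected against it. It can have far more than $n$ parameters. Also, a homogeneous chain can imitate a change by passing once from one group of states to another.

### 1.2 Graph-based change-point methods

Chen and Zhang (2015) and Chu and Chen (2019) scan the edge counts of a similarity graph built on the observations. Repeated values make this graph non-unique. Song and Chen (2022) resolved the ambiguity by averaging over the optimal graphs or taking their union, and obtained distribution-free limits under conditions that bound the amount of repetition.

These tests are calibrated by the permutation distribution, which requires exchangeability. That is doubtful for data such as the daily phone-call networks analysed in those papers. Table 1 shows the effect of dependence in the simplest discrete case.

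*Table 1. Limiting type I error of the 0.05-level permutation test based on the largest absolute centred cumulative sum, for a stationary symmetric two-state chain with lag-one correlation $c$. Each entry is the probability that the supremum of an absolute Brownian bridge exceeds $1.358\{(1-c)/(1+c)\}^{1/2}$.*

| $c$ | 0 | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|
| Type I error | 0.05 | 0.17 | 0.57 | 0.99 |

### 1.3 Our contribution

We ask how much power is lost by requiring finite-sample validity over all of $\mathcal M_k$. The answer depends on repeated blocks of $k$ observations.

The main result is Theorem 4.2. If independent stretches of length $o(n)$ from a stationary chain share a block with probability tending to one, then long stretches of the chain are asymptotically exchangeable given the transition counts. The state space, the order and the transition law may all vary with $n$.

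Under the same condition, the exact conditional test has the local power of the permutation test for edge-count scans on independent data. For cumulative sums obeying an invariance principle, it has the local power of the test that knows the long-run variance. Both statements assume a continuous null limit (Theorems 4.3 and 4.4).

For a fixed finite, irreducible, aperiodic chain this gives a sharp threshold (Theorem 5.2). Below it, a test valid over $\mathcal M_k$ attains the Neyman–Pearson power for a fully known null. Above it, no valid test has local power. For fair coin tosses, the null may thus have any number $o(n^2)$ of free transition probabilities at no cost.

We also give an analytic $p$-value that is valid over $\mathcal M_k$ for every $n$ (Theorem 3.2). For fixed $k$ it yields the minimax sample size for detecting a change between overlapping distributions on a large alphabet (Theorem 5.4). Proofs are in Supplements A–F below.

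## 2 Notations and related existing works

Let $X_t=(y_{t-k+1},\ldots,y_t)$ be the *$k$-block* ending at time $t$. Under $\mathcal M_k$, the blocks form a first-order chain. Let $N_k$ be the number of pairs $s<t$ with $X_s=X_t$.

Let $T_k$ consist of $X_k$ and the counts of all $(k+1)$-blocks, and let $T_0$ be the multiset of observed values. Each $T_k$ determines $T_{k-1}$ and $N_{k+1}$. The sequences with a given value of $T_k$ form a *class*.

Let $a_{ij}=a(y_i,y_j)$ be symmetric weights, where the function $a$ depends on the data only through $T_0$. Put

$$R_1(t)=\sum_{i<j\le t}a_{ij},\qquad R_2(t)=\sum_{t<i<j}a_{ij},\qquad w(t)=\frac{t-1}{n-2}.$$

Standardize $\{1-w(t)\}R_1(t)+w(t)R_2(t)$ and $R_1(t)-R_2(t)$ by their permutation means and variances, and call the results $Z_w(t)$ and $Z_d(t)$. A statistic with zero variance is set to zero. The *edge-count scans* are the maxima over $n_0\le t\le n_1$ of

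$$Z_w(t),\qquad S(t)=Z_w^2(t)+Z_d^2(t),\qquad M(t)=\max\{Z_w(t),|Z_d(t)|\}.$$

Both approaches of Song and Chen (2022) have this form. If the value $u$ occurs $m_u$ times, averaging uses $a(u,u)=2/m_u$ and $a(u,v)=1/(m_um_v)$ for values adjacent in their graph $C_0$. The union approach gives these pairs weight one.

The likelihood of a law in $\mathcal M_k$ is a function of $T_k$, so the sequence is uniform on its class (Whittle, 1955; Diaconis and Freedman, 1980). Members of a class correspond to Eulerian trails of a directed multigraph and can be sampled exactly (Kandel et al., 1996). Halberstam and Hutchcroft (2024) used random Eulerian trails to describe infinite partially exchangeable processes.

Conditional tests for Markov chains were developed by Takemura and Hara (2010), Besag and Mondal (2013) and Pethel and Hahs (2014). Krauth (2005) gave a conservative conditional change-point test for binary first-order chains. Lockhart (2012) showed that conditioning on a sufficient statistic is asymptotically harmless for goodness-of-fit tests in exponential families of fixed dimension. We know of no corresponding power result when most states of the chain are seen at most once.

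The length $2\log n/H_2$ is the classical threshold for recovering a random sequence uniquely from its block counts (Dyer et al., 1994; Arratia et al., 1996; Motahari et al., 2013). Recovery fails because segments between interleaved repeats can be exchanged (Ukkonen, 1992). For power, non-uniqueness is not enough: the counts must carry asymptotically no information about the order of long stretches.

## 3 Proposed tests

### 3.1 Conditional scan statistics

For any statistic $Z$, define

$$p_k=\frac{\#\{y':T_k(y')=T_k(y),\ Z(y')\ge Z(y)\}}{\#\{y':T_k(y')=T_k(y)\}}.$$

Thus $p_0$ is the permutation $p$-value. The weights $a$ and the permutation moments are constant on a class, so they are computed only once.

The order can also be read from the data. Given $r\ge1$, let $\hat k=\min\{k\ge1:N_{k+1}<r\}$.

**Proposition 3.1.** *Under every law in $\mathcal M_k$, $\mathrm{pr}(p_k\le\alpha)\le\alpha$. Under every law in $\mathcal M_m$, $\mathrm{pr}(p_{\hat k}\le\alpha,\ \hat k\ge m)\le\alpha$.*

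The first statement is classical and holds conditionally on $T_k$. The second follows by summing over $k\ge m$, because $T_k$ determines whether $\hat k=k$.

### 3.2 An analytic $p$-value

The second test accepts evidence of a change only when repeats link all parts of the sequence. For an integer $B\ge2$, let $\ell=\lfloor n/(B+2)\rfloor$ and

$$J_b=\{b\ell,\ldots,(b+1)\ell-1\},\qquad b=1,\ldots,B.$$

Choose any two-sample test $g:\mathcal Y^\ell\times\mathcal Y^\ell\to[0,1]$, which need not be valid under dependence. Put $f_t=g(y_1,\ldots,y_\ell;\,y_{t+1},\ldots,y_{t+\ell})$, and let $\bar f_b$ be the mean of $f_t$ over $J_b$.

Let $E_B$ be the event that the $B$ sets $\{X_t:t\in J_b\}$ intersect pairwise. Define

$$\|z\|_*=\max_{b\le B}\frac1B\Big|\sum_{c\le b}z_c-\frac bB\sum_{c\le B}z_c\Big|,\qquad \Delta_B=\|\bar f\|_*\,1_{E_B},$$

with $\Delta_B=0$ if $\ell<k$. Finally, with $B_j=2^{8j}$, put

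$$p_k^*=\min\Big\{1,\ 15\Big/\sum_{j\ge1}2^j\Delta_{B_j}\Big\}.$$

**Theorem 3.2.** *Under every law in $\mathcal M_k$, and for every $n$, $B$ and $g$, we have $E(\Delta_B)\le15B^{-1/4}$. Consequently $\mathrm{pr}(p_k^*\le\alpha)\le\alpha$.*

The proof is in Supplement A. The constants are too large for routine use, and we use $p_k^*$ to establish detection rates.

## 4 Asymptotic distributions given the transition counts

### 4.1 Exchangeability of long stretches

From now on $\mathcal Y$, $k$ and the law of the data may depend on $n$. We work under one condition.

**Condition 4.1.** *The sequence is a stationary Markov chain of order at most $k$. For every $\varepsilon>0$, two independent copies of $(y_1,\ldots,y_{\lfloor\varepsilon n\rfloor})$ contain a common $k$-block with probability tending to one.*

**Theorem 4.2.** *Assume Condition 4.1 and fix $B\ge2$. There are disjoint random intervals $I_1,\ldots,I_B\subset\{k,\ldots,n\}$, independent of the data, with the following properties.*

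1. *The end-points of $I_b$ are $(b-1)n/B+o_p(n)$ and $bn/B+o_p(n)$.*
2. *Let $Y_b$ be the finite sequence $(X_t)_{t\in I_b}$, without its time labels. For every permutation $\sigma$ of $\{1,\ldots,B\}$, the total variation distance between the laws of*
$$(T_k,Y_1,\ldots,Y_B)\quad\text{and}\quad(T_k,Y_{\sigma(1)},\ldots,Y_{\sigma(B)})$$
*tends to zero.*

The difficulty is that cutting the sequence at a selected repeat biases its law. The proof in Supplement B avoids this by constructing an exactly measure-preserving exchange. It combines the path switch of Fomin (2001) with the intersection inequality of Lyons, Peres and Schramm (2003).

### 4.2 Conditional distributions of the scan statistics

**Theorem 4.3.** *Let the observations be independent and identically distributed and satisfy Condition 4.1. Let $Z$ be an edge-count scan with arbitrary weights and $\varepsilon n\le n_0\le n_1\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$.*

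1. *The Lévy distance between the distribution of $Z$ on the class of $T_k$ and its permutation distribution tends to zero in probability.*
2. *If the permutation distribution converges weakly in probability to a continuous distribution, then $p_k-p_0\to0$ in probability.*

*Both conclusions also hold under every contiguous sequence of alternatives.*

For dependent data, let $f_n$ be an $\mathbb R^d$-valued function of $m+1$ consecutive observations, with $0\le m\le k$ and $d$ fixed. Put

$$W_n(u)=\sum_{m<t\le nu}f_n(y_{t-m},\ldots,y_t),\qquad U_n(u)=W_n(u)-uW_n(1).$$

**Theorem 4.4.** *Assume Condition 4.1, and suppose that $W_n$ converges weakly in the Skorokhod space to a centred Brownian motion $W$, with bridge $U$. Let $Z=\zeta(U_n)+o_p(1)$, where $\zeta$ is Lipschitz in the uniform norm and $\zeta(U)$ has a continuous distribution function $G$. Then*

$$p_k=1-G(Z)+o_p(1),$$

*under the chain and under every contiguous sequence of alternatives.*

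The proofs are in Supplements C and D.

*Remark 1.* Theorem 4.3 places no condition on the graph and no upper bound on the number of repeats. Theorem 4.4 covers cumulative sum scans for a single change-point and for a changed interval. Since rescaling $Z$ leaves $p_k$ unchanged, these scans need no variance estimate and no bandwidth.

### 4.3 Checking the condition

Consider two cases.

- **(I)** The observations are independent with a common law $F_n$, and $\rho=\sum_xF_n(x)^2$ is bounded away from one.
- **(II)** They form a fixed stationary, irreducible, aperiodic first-order chain $P$ on a finite set with at least two states. Here $\rho<1$ is the spectral radius of the matrix with entries $P(x,x')^2$.

In both cases $H_2=\log(1/\rho)$.

**Proposition 4.5.** *In cases (I) and (II), the following hold.*

1. *If $n^2\rho^k\to\infty$, Condition 4.1 holds. If $n^2\rho^k\to0$, then $\mathrm{pr}(N_k>0)\to0$.*
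2. *If $n^2\rho\to\infty$ and $r\to\infty$, then Theorem 4.3 in case (I), and Theorem 4.4 with $m\le1$, hold with $\hat k$ in place of $k$.*
3. *If $\rho$ is fixed and $r=\lceil\log n\rceil$, then $\hat k=2\log n/H_2+O_p(\log\log n)$.*

The proof is in Supplement E.

## 5 Performance of the new tests

### 5.1 A sharp threshold for local power

We first show that repeats cannot be dispensed with. Part 1 below is elementary. Part 2 shows that requiring the null chains to be stationary and ergodic does not remove the obstruction.

**Theorem 5.1.** *Let $\phi$ be a possibly randomized test, and let $k\le n$.*

1. *If $\phi$ has level $\alpha$ on $\mathcal M_k$, its power under any law $\mathrm{pr}_1$ is at most $\alpha+\mathrm{pr}_1(N_k>0)$.*
2. *Let $\mathcal Y$ be finite, and let $\phi$ have level $\alpha$ on the stationary members of $\mathcal M_k$ with positive transition probabilities. Let $\sum_xF_i(x)^2\le\rho<1$ for $i=0,1$. Consider independent observations whose law changes between $F_0$ and $F_1$ after time $\tau$. The power, averaged over $\tau=1,\ldots,n$ and the two directions of change, is at most*
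$$\alpha+2n^2\rho^k+2n\rho^{k/2}/(1-\rho^{1/2}).$$

Now take case (II) and a function $h$ with $\sum_{x'}P(x,x')h(x,x')=0$ for every $x$. Fix $\lambda\in(0,1)$ and suppose that $\delta^2=\lambda(1-\lambda)E\{h(y_1,y_2)^2\}>0$. The local alternative starts from the invariant law of $P$ and has transition probabilities

$$P(x,x')\Big\{1+\frac{(1-\lambda)h(x,x')}{n^{1/2}}\Big\}\ \text{ up to time }\lfloor\lambda n\rfloor,\qquad P(x,x')\Big\{1-\frac{\lambda h(x,x')}{n^{1/2}}\Big\}\ \text{ afterwards}. \tag{3}$$

**Theorem 5.2.** *Let $\beta_n(k)$ be the largest power against (3) among tests of level $\alpha\in(0,1)$ on $\mathcal M_k$. Then*

$$\beta_n(k)\to\begin{cases}\Phi\{\delta-\Phi^{-1}(1-\alpha)\},& k-2\log n/H_2\to-\infty,\\[2pt] \alpha,& k-2\log n/H_2\to+\infty,\end{cases}$$

*where $\Phi$ is the standard normal distribution function. The first limit is attained by a conditional test of Section 3.1. It equals the limiting Neyman–Pearson power for testing the single chain $P$ against (3).*

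### 5.2 Non-local changes and large alphabets

The next result transfers the consistency of any two-sample test to the null (1). It makes no other assumption on the law of the data.

**Theorem 5.3.** *Let $\varepsilon n\le\tau\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, and let $k=o(n)$. Suppose that, for every large fixed $B$:*

- *$\mathrm{pr}(E_B)\to1$;*
- *$E(f_t)\to0$ uniformly over $t\le\tau-\ell$;*
- *$E(f_t)\to1$ uniformly over $t\ge\tau$.*

*Then $p_k^*\to0$ in probability.*

Let $\mathcal A(K,\theta)$ be the set of laws of independent observations on $K$ values that change from $F_0$ to $F_1$ at some $\tau\in[n/4,3n/4]$, with $\theta\le d_{\rm TV}(F_0,F_1)\le1/2$.

**Theorem 5.4.** *Fix $k\ge1$. Let $K\ge3$ and $0<\theta\le1/8$ vary with $n$, and put*

$$n^*=K^{k/2}+K^{2/3}\theta^{-4/3}+K^{1/2}\theta^{-2}.$$

*If $n/n^*\to\infty$, there are tests based on $p_k^*$ whose size on $\mathcal M_k$ tends to zero and whose smallest power on $\mathcal A(K,\theta)$ tends to one. If $n/n^*\to0$, no sequence of tests has both properties.*

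*Remark 2.* The last two terms of $n^*$ are the sample size needed when independence is known (Chan et al., 2014). Validity under all first-order chains therefore costs nothing in rate. Validity under order $k$ adds the term $K^{k/2}$, although the null has about $K^{k+1}$ parameters.

The results of this section are proved in Supplement F.

## 6 Discussion

Repeated blocks give the places at which a dependent sequence can be cut and reassembled without changing its null probability. Theorem 4.2 shows that very few are needed: for independent data, their expected number may diverge arbitrarily slowly.

Several questions remain open. We have not found the power when $n^2\rho^k$ has a finite positive limit. Outside cases (I) and (II), a chain can have repeats without satisfying Condition 4.1, and our results do not determine its local power. Against fixed alternatives we prove consistency for $p_k^*$ only, although the two tests can be combined by splitting the level. Finite-sample power has not been studied here.

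## Supplement A: Proof of Theorem 3.2

We use a resolvent martingale, as in Kipnis and Varadhan (1986). Comparing a harmonic function along intersecting paths is an idea from Lyons et al. (2003, Lemma 5.1).

Assume $\ell\ge k$ and condition on $y_1,\ldots,y_\ell$. Then $(X_t)_{t\ge\ell}$ is a homogeneous chain with some kernel $P$, and $E(f_t\mid y_1,\ldots,y_t)=\mu(X_t)$ for a function $\mu$ with values in $[0,1]$. Put

$$L=B^{1/2}\ell,\qquad q=\frac L{L+1},\qquad u=(1-q)\sum_{j\ge0}q^jP^j\mu.$$

Then $0\le u\le1$ and $Pu-u=(u-\mu)/L$. Hence

$$V_t=u(X_t)-u(X_\ell)-\frac1L\sum_{s=\ell}^{t-1}(u-\mu)(X_s),\qquad \ell\le t\le(B+1)\ell,$$

is a martingale. With $u_0=u-1/2$ we have $|u_0^2-(Pu_0)^2|\le1/L$. Telescoping gives

$$E\big(V_{(B+1)\ell}^2\big)=\sum_sE\{u_0^2(X_{s+1})-(Pu_0)^2(X_s)\}\le v,\qquad v=\tfrac14+B^{1/2}.$$

Let $\bar u_b$ and $\bar\mu_b$ be the means of $u(X_t)$ and $\mu(X_t)$ over $J_b$. We bound the three terms in $\|\bar f\|_*\le\|\bar u\|_*+\|\bar u-\bar\mu\|_*+\|\bar f-\bar\mu\|_*$.

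*First term.* Let $O_b=\max_{t\in J_b}|u(X_t)-u(X_{b\ell})|$, and let $\bar O$ be the mean of $O_1,\ldots,O_B$. We have $O_b\le\max_{t\in J_b}|V_t-V_{b\ell}|+B^{-1/2}$. The Doob and Cauchy–Schwarz inequalities give $E(\bar O)\le2(v/B)^{1/2}+B^{-1/2}$.

On $E_B$, any two stretches share a state, so $|\bar u_b-\bar u_c|\le2O_b+2O_c$. The mean absolute deviation of the $\bar u_b$ from their average is then at most $4\bar O$, and $\|\bar u\|_*$ is at most half of that. Therefore

$$E(\|\bar u\|_*1_{E_B})\le4(v/B)^{1/2}+2B^{-1/2}.$$

*Second term.* For every $z$, $\|z\|_*\le2\max_b|\sum_{c\le b}z_c|/B$. With $t=(b+1)\ell$,

$$\frac1B\sum_{c\le b}(\bar u_c-\bar\mu_c)=B^{-1/2}\{u(X_t)-u(X_\ell)-V_t\}.$$

Doob's inequality gives $E\|\bar u-\bar\mu\|_*\le2B^{-1/2}(1+2v^{1/2})$.

*Third term.* For each $0\le s<\ell$, the variables $f_{b\ell+s}-\mu(X_{b\ell+s})$, $b=1,\ldots,B$, are martingale differences with variance at most $1/4$. Applying Doob's inequality and averaging over $s$ gives $E\|\bar f-\bar\mu\|_*\le2B^{-1/2}$.

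In total, $E(\Delta_B)\le8(v/B)^{1/2}+6B^{-1/2}\le15B^{-1/4}$. Hence $\sum_j2^j\Delta_{B_j}/15$ has mean at most $\sum_j2^{-j}=1$, and Markov's inequality gives the level. ∎

## Supplement B: Proof of Theorem 4.2

### B.1 Two facts about loop-erased paths

A path is a finite sequence of states, possibly with no steps. Its loop-erasure $v_0,v_1,\ldots$ is defined as follows. Let $v_0$ be the first state and $t_0=0$. If the last visit to $v_j$ is not at the end of the path, let $t_{j+1}$ be the next time and $v_{j+1}$ the state at that time. From time $t_j$ on, the path avoids $v_0,\ldots,v_{j-1}$.

Call an ordered pair of paths $(\gamma,\gamma')$ *switchable* if $\gamma'$ visits the loop-erasure of $\gamma$.

**Lemma B.1** (Fomin, 2001, proof of Theorem 6.1). *There is an involution on switchable pairs that keeps the first state of each path, exchanges their last states, and keeps the pooled multiset of steps.*

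We recall the construction. Take the least $j$ such that $\gamma'$ visits $v_j$. Cut $\gamma$ at $t_j$, cut $\gamma'$ at its first visit to $v_j$, and exchange the tails. Both tails and the head of $\gamma'$ avoid $v_0,\ldots,v_{j-1}$. The new pair therefore has the same $j$ and the same cutting times. We call this map the *switch*.

**Lemma B.2** (Lyons et al., 2003, Lemma 1.2 and Remark 1.3). *Let $\gamma$ and $\gamma'$ be independent paths of the same Markov kernel on a countable set, with arbitrary first states. Let each be killed before every step with the same probability $1-q>0$. Then*

$$\mathrm{pr}\{(\gamma,\gamma')\text{ is switchable}\}\ge2^{-8}\,\mathrm{pr}(\gamma\text{ and }\gamma'\text{ share a state}).$$

### B.2 Cutting the chain into pieces

Let $P$ and $\pi$ be the kernel and stationary law of $(X_t)$, and continue the chain beyond time $n$. A *piece* from the state $x_0$ is a random path that equals $(x_0,\ldots,x_j)$ with probability

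$$(1-q)q^j\prod_{i=1}^{j}P(x_{i-1},x_i),\qquad j\ge0,\quad q=\frac{L}{L+1}. \tag{4}$$

Its mean number of steps is $L$. The switch preserves the product of the probabilities (4) of two pieces.

Condition 4.1 implies $k=o(n)$. By a diagonal argument, there is $l_n\to\infty$ with $l_n=o(n)$ such that two independent stationary paths of $l_n$ steps meet with probability tending to one. Take $L=(nl_n)^{1/2}$. Then $L=o(n)$, and two independent pieces started from $\pi$ meet with probability $1-\eta$, where $\eta\to0$.

Let $D=\lfloor\{1-(L/n)^{1/4}\}(n-k)/(BL)\rfloor$, which tends to infinity. Choose integers $H\to\infty$ with $H\eta\to0$ and $H/D\to0$.

Starting at time $k$, cut the trajectory into $BD$ consecutive pieces, using independent geometric lengths that are independent of the data. Each piece starts at the last state of the previous one. Group them into $B$ consecutive *tracks* $(\gamma_{b,1},\ldots,\gamma_{b,D})$.

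Let $I_b$ be the set of times covered by $\gamma_{b,H+1},\ldots,\gamma_{b,D-H}$, so that $Y_b$ is the concatenation of these pieces. The total length of all pieces has variance $O(nL)$, and $HL=o(n)$. Chebyshev's inequality gives part 1 of the theorem. It also shows that the event $\Omega$, that the last piece ends by time $n$, has probability tending to one.

The $I_b$ are disjoint subsets of $\{k,\ldots,n\}$ with probability tending to one. Redefining them on the remaining event changes the total variation distances by $o(1)$.

### B.3 Switchable pairs exist

Consider first two *independent* stationary sequences of pieces, paired index by index. At each index the two first states have law $\pi\otimes\pi$. Call a pair of states bad if independent pieces from them meet with probability less than $1/2$. By Markov's inequality, bad pairs have $\pi\otimes\pi$-measure at most $2\eta$.

From a pair that is not bad, the next two pieces are switchable with conditional probability at least $2^{-9}$, by Lemma B.2. Hence

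$$\mathrm{pr}(\text{none of the first }H\text{ pairs is switchable})\le\kappa,\qquad\kappa=(1-2^{-9})^H+2H\eta\to0. \tag{5}$$

The tracks are not independent, but (5) itself supplies the mixing we need. Let $R(x,\cdot)$ be the law of the last state of a piece from $x$. Run two independent sequences of $H$ pieces from $x$ and $x'$. When some pair is switchable, switch the first such pair and exchange all later pieces between the sequences.

This is a measure-preserving involution that exchanges the two final states. Thus $d_{\rm TV}\{R^H(x,\cdot),R^H(x',\cdot)\}$ is at most the probability that no pair is switchable. Averaging over $\pi\otimes\pi$, and using $\pi R=\pi$ and convexity, gives

$$\sum_x\pi(x)\,d_{\rm TV}\{R^j(x,\cdot),\pi\}\le\kappa\qquad(j\ge H). \tag{6}$$

Fix $b<c$. For large $n$, the first $H$ pieces of track $b$ are separated from track $c$ by at least $D-H\ge H$ pieces. By (6), the first $H$ pieces of the two tracks are within $\kappa$ in total variation of independent stationary sequences. By (5), with probability at least $1-2\kappa$ there is an index $i\le H$ for which $(\gamma_{b,i},\gamma_{c,i})$ is switchable.

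Read backwards, the $BD$ pieces are consecutive pieces of the time-reversed stationary chain, which has the same $\eta$. So, with probability at least $1-2\kappa$, there is an index $j>D-H$ for which the reversals of $(\gamma_{b,j},\gamma_{c,j})$ form a switchable pair.

### B.4 Exchanging two stretches

Let $\Omega_{bc}$ be the event that $\Omega$ holds and both indices exist. Take the smallest such $i$ and the largest such $j$, and make three changes.

1. Switch $(\gamma_{b,i},\gamma_{c,i})$. This keeps their first states and exchanges their last states.
2. Exchange $\gamma_{b,h}$ and $\gamma_{c,h}$ for every $i<h<j$.
3. Reverse $(\gamma_{b,j},\gamma_{c,j})$, switch, and reverse again. This exchanges their first states and keeps their last states.

Keep all other pieces, and keep the path from the end of the last piece to time $n$.

The new pieces join into a trajectory with the same first state and the same multiset of steps. Hence $T_k$ and the total length of the pieces are unchanged. By (4), so is the probability of the configuration.

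The pairs before $i$ and after $j$ are untouched, and the pairs at $i$ and $j$ remain switchable in their respective directions. The new configuration therefore lies in $\Omega_{bc}$ and has the same $i$ and $j$. Repeating the three changes restores the original.

We have obtained a measure-preserving involution of $\Omega_{bc}$ that fixes $T_k$, exchanges $Y_b$ and $Y_c$, and fixes the other stretches. For the transposition of $b$ and $c$, the total variation distance is thus at most $4\kappa+\mathrm{pr}(\Omega^c)\to0$. Every $\sigma$ is a product of fewer than $B$ transpositions, and the triangle inequality completes the proof. ∎

## Supplement C: Proof of Theorem 4.3

### C.1 A continuity estimate

Let $\bar a$ be the mean of the $a_{ij}$ over $i\ne j$. Put

$$b_i=\frac1{n-2}\sum_{j\ne i}(a_{ij}-\bar a),\qquad \tilde a_{ij}=a_{ij}-\bar a-b_i-b_j\quad(i\ne j),\qquad \tilde a_{ii}=0.$$

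The $b_i$ sum to zero, and so does each row of $\tilde a$. For $A\subset\{1,\ldots,n\}$, let $Q(A)=\sum_{i<j;\ i,j\in A}\tilde a_{ij}$ and $\Lambda(A)=\sum_{i\in A}b_i$. Write $Q(t)$ and $\Lambda(t)$ when $A=\{1,\ldots,t\}$. Up to terms determined by $t$ and $T_0$,

$$R_1(t)=Q(t)+(t-1)\Lambda(t),\qquad R_2(t)=Q(t)-(n-t-1)\Lambda(t).$$

Thus $Z_w$ and $Z_d$ are the standardized versions of $Q$ and $\Lambda$. Rescale so that $\sum_{i<j}\tilde a_{ij}^2=\sum_ib_i^2=1$, leaving a zero array unchanged. Direct calculation gives $Z_w(t)=Q(t)/s_w(t)$ and $Z_d(t)=\Lambda(t)/s_d(t)$, where

$$s_w^2(t)=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)},\qquad s_d^2(t)=\frac{t(n-t)}{n(n-1)}.$$

On the scan range, $1/s_w$ and $1/s_d$ are uniformly bounded and Lipschitz in $t/n$.

**Lemma C.1.** *Let $n'=\lfloor(1-\varepsilon/2)n\rfloor$ and $0<\delta\le1$. Under the permutation distribution, $E\max_{t\le n'}\{Q^2(t)+\Lambda^2(t)\}\le C$. For stopping times $\nu\le\nu'\le\min(\nu+\delta n,n')$,*

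$$E|Q(\nu')-Q(\nu)|+E|\Lambda(\nu')-\Lambda(\nu)|\le C\delta^{1/2}.$$

*Here $n$ is large and $C$ depends only on $\varepsilon$.*

*Proof.* Regard the observations as $n$ labelled items drawn in random order. Let $e(t)$ be the sum of the rows of $\tilde a$ for the first $t$ items, with coordinates indexed by item. The rows sum to the zero vector, so $e(t)/(n-t)$ is a martingale and $E\|e(t)\|^2\le2$.

The increment $Q(t+1)-Q(t)$ is the coordinate of $e(t)$ at the next item. Its conditional mean is $-2Q(t)/(n-t)$, and its conditional second moment is at most $\|e(t)\|^2/(n-t)$. For $\Lambda$ the corresponding quantities are $-\Lambda(t)/(n-t)$ and at most $1/(n-t)$.

It follows that $Q(t)/\{(n-t)(n-t-1)\}$ and $\Lambda(t)/(n-t)$ are martingales. Doob's inequality gives $E\max_{t\le n'}(\|e\|^2+Q^2+\Lambda^2)\le C$. Between $\nu$ and $\nu'$, the drift of $Q$ or $\Lambda$ therefore has mean absolute value at most $C\delta$, and the martingale part has second moment at most $C\delta$. ∎

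The lemma shows that $Z$ is tight. For part 1 it is therefore enough to prove that

$$E\big|E\{\varphi(Z)\mid T_k\}-E\{\varphi(Z)\mid T_0\}\big|\to0 \tag{7}$$

for every compactly supported Lipschitz $\varphi$. Since $\varphi(x^2)$ is also such a function, we may replace $S$ by $S^{1/2}$. Then $Z=\max_t z_t$, where $z_t$ is a Lipschitz function of $\{Z_w(t),Z_d(t)\}$.

### C.2 Reduction to a grid

Take a grid $n_0=t_1<\cdots<t_m=n_1$ with spacing at most $\delta n$ and $m=O(1/\delta)$. Let $Z^\delta$ be the maximum of $z_t$ over the grid.

Given a level $z$ and $x>0$, let $\nu$ be the first $t\in[n_0,n_1]$ with $z_t>z+x$, or $n_1$ if there is none. Let $\nu'$ be the first grid point at or after $\nu$. Lemma C.1 gives

$$\mathrm{pr}(Z>z+x,\ Z^\delta\le z)\le C\delta^{1/2}/x.$$

Summing over the multiples $z$ of $x$ in $[-A,A]$, we obtain

$$\mathrm{pr}(Z-Z^\delta>2x)\le C/A+(2A/x+1)C\delta^{1/2}/x.$$

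Let $\delta\to0$ and then $A\to\infty$. It is thus enough to prove (7) for $Z^\delta$ with $\delta$ fixed. Constants may now depend on $\delta$ and $\varphi$.

### C.3 Comparison with block permutations

For sets $A=(A_1,\ldots,A_m)$, let $F(A)$ be $\varphi(Z^\delta)$ computed with $Q(A_g)$ and $\Lambda(A_g)$ in place of $Q(t_g)$ and $\Lambda(t_g)$. Suppose that $A$ and $A'$ are independent of the data and that their sets have size at most $n'$. Compare each of $A_g$ and $A'_g$ with their intersection. Exchangeability, Lemma C.1 and Jensen's inequality give

$$E|F(A)-F(A')|\le C\sum_g\big(E|A_g\triangle A'_g|/n\big)^{1/2}. \tag{8}$$

For a permutation $\pi$ of $\{1,\ldots,n\}$, let $F_\pi$ correspond to $A_g=\pi\{1,\ldots,t_g\}$. Then $F_{\rm id}=\varphi(Z^\delta)$, and the mean $\bar F$ of all the $F_\pi$ is $E(F_{\rm id}\mid T_0)$.

Cut $\{1,\ldots,n\}$ into $B$ intervals whose lengths differ by at most one. Let $\pi_\sigma$ list these intervals in the order $\sigma$, and let $\bar F_B$ be the mean of $F_{\pi_\sigma}$ over $\sigma$.

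Let $\tilde F_\sigma$ correspond to $A_g=\bigcup_{b\le Bt_g/n}I_{\sigma(b)}$, with the $I_b$ of Theorem 4.2. By (8),

$$E|\tilde F_\sigma-F_{\pi_\sigma}|\le CB^{-1/2}+o(1).$$

The quantities $\tilde a_{ij}$ and $b_i$ depend only on the values involved and on $T_0$. So $\tilde F_\sigma$ is a bounded function of $(T_k,Y_{\sigma(1)},\ldots,Y_{\sigma(B)})$, the same function for every $\sigma$.

Let $\chi$ be the sign of $E(F_{\rm id}\mid T_k)-\bar F$, which is a function of $T_k$. Theorem 4.2 gives $E(\chi\tilde F_{\rm id})=E(\chi\tilde F_\sigma)+o(1)$. Averaging over $\sigma$,

$$E|E(F_{\rm id}\mid T_k)-\bar F|=E\{\chi(F_{\rm id}-\bar F)\}\le E|\bar F_B-\bar F|+CB^{-1/2}+o(1). \tag{9}$$

Since $E(\bar F_B\mid T_0)=\bar F$, we have

$$E(\bar F_B-\bar F)^2=E(F_{\pi_\sigma}F_{\pi_{\sigma'}})-E(F_\pi F_{\pi'}),$$

where $\sigma,\sigma',\pi,\pi'$ are independent and uniform.

Let $K_1,\ldots,K_{m+1}$ be the intervals into which the grid cuts $\{1,\ldots,n\}$. For two fixed permutations, exchangeability shows that $E(F_\pi F_{\pi'})$ depends only on the table with entries $|\pi(K_g)\cap\pi'(K_h)|$. By the hypergeometric variance formula, this table has expected $\ell_1$ distance $O(nB^{-1/2})+o(n)$ from the table $|K_g||K_h|/n$. This holds both for uniform permutations and for block permutations.

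Two such tables at $\ell_1$ distance $d$ are realized by pairs $(\pi,\pi')$ and $(\pi,\pi'')$ in which $\pi'$ and $\pi''$ assign at most $d$ indices to different cells. To see this, assign the cells within each $\pi(K_g)$ so that they agree as far as the two rows allow. By (8), the two expectations then differ by at most $C(d/n)^{1/2}$. Therefore

$$E(\bar F_B-\bar F)^2\le CB^{-1/4}+o(1).$$

Let $n\to\infty$ and then $B\to\infty$ in (9). This proves (7), and hence part 1.

Under the assumption of part 2, both distribution functions converge uniformly in probability to the same continuous limit, so $p_k-p_0\to0$. Both conclusions say that a function of the data tends to zero in probability, which contiguity preserves. ∎

## Supplement D: Proof of Theorem 4.4

Fix a bounded Lipschitz $\varphi$, and put $c=E\varphi\{\zeta(U)\}$ and $\Sigma=\mathrm{var}\{W(1)\}$. Let $\xi_b$ be the sum of $f_n$ over the steps of $Y_b$. It is a function of $Y_b$ because $m\le k$. The limit $W$ is continuous, so

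$$\xi_b=W_n(b/B)-W_n\{(b-1)/B\}+o_p(1).$$

Hence $\xi=(\xi_1,\ldots,\xi_B)$ converges in law to a vector $\xi^\infty$ of independent $N(0,\Sigma/B)$ variables.

Let $F(\xi)$ be $\varphi\circ\zeta$ applied to the polygon whose value at $b/B$ is $\sum_{j\le b}\xi_j-(b/B)\sum_j\xi_j$. Then $e_B=\limsup_nE|\varphi(Z)-F(\xi)|$ tends to zero as $B\to\infty$.

Let $\bar F$ be the average of $F$ over the $B!$ orders of its arguments. Apply Theorem 4.2 with the sign of $E\{\varphi(Z)\mid T_k\}-c$, as in (9). This gives

$$\limsup_nE\big|E\{\varphi(Z)\mid T_k\}-c\big|\le e_B+E|\bar F(\xi^\infty)-c|. \tag{10}$$

As $B\to\infty$, the mean of $\bar F(\xi^\infty)$ tends to $c$. Its second moment is $E\{F(\xi^\infty_\sigma)F(\xi^\infty_{\sigma'})\}$, for independent uniform orders $\sigma$ and $\sigma'$.

Given these orders, the two polygons are jointly Gaussian, and each has the law of the linear interpolation of $U$. Their cross-covariance at $(b/B,b'/B)$ is

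$$\Big(\frac{|\sigma\{1,\ldots,b\}\cap\sigma'\{1,\ldots,b'\}|}{B}-\frac{bb'}{B^2}\Big)\Sigma=O_p(B^{-1/2}).$$

The pair is tight, so it converges to two independent copies of $U$. The second moment therefore tends to $c^2$, and the right side of (10) tends to zero.

Thus the conditional distribution of $Z$ converges weakly in probability to $G$. The convergence of distribution functions is uniform because $G$ is continuous. This gives $p_k=1-G(Z)+o_p(1)$, and contiguity preserves the statement. ∎

## Supplement E: Proof of Proposition 4.5

Let $c_j=\sum_w\mathrm{pr}(w)^2$, summed over words of length $j$. Both cases have the following two properties, which in case (II) follow from the Perron–Frobenius theorem.

- $C^{-1}\rho^j\le c_j\le C\rho^j$.
- For words $w,w'$ at positions separated by a gap $j\ge0$, we have $|\mathrm{pr}(w,w')-\mathrm{pr}(w)\mathrm{pr}(w')|\le\psi_j\,\mathrm{pr}(w)\mathrm{pr}(w')$, with $\sum_j\psi_j\le C$.

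*Part 1.* Let $V$ and $V'$ be independent vectors, each counting the values of $s$ consecutive $k$-blocks. Let $\mu$ and $\Gamma$ be their mean and covariance. The number of matches $\langle V,V'\rangle$ has mean $\|\mu\|^2=s^2c_k$, and

$$\mathrm{var}\langle V,V'\rangle=\|\Gamma\|_F^2+2\mu^{\rm T}\Gamma\mu\le\|\Gamma\|_F^2+2\|\Gamma\|_F\|\mu\|^2. \tag{11}$$

The cross-covariance of the indicator vectors of two blocks at lag $h$ has Frobenius norm at most $c_{k+h}^{1/2}+c_k$ if $h<k$, and at most $\psi_{h-k}c_k$ otherwise. Hence

$$\|\Gamma\|_F\le Cs(\rho^{k/2}+k\rho^k)\le C's\rho^{k/2}.$$

If $n^2\rho^k\to\infty$, then $k=O(\log n)$. With $s=\lfloor\varepsilon n\rfloor-k+1$, (11) shows that $\langle V,V'\rangle/(s^2c_k)\to1$ in probability. This proves Condition 4.1.

Two blocks of one sequence at lag $h\ge k$ agree with probability at most $Cc_k$. If they agree at lag $h<k$, the word they cover has the form $vvv'$, where $v$ has length $h$ and determines the word $v'$ of length $k-h$. This has probability at most $Cc_hc_{k-h}^{1/2}\le C'\rho^{(k+h)/2}$. Therefore

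$$E(N_k)\le C(n^2\rho^k+n\rho^{k/2}), \tag{12}$$

which proves the second claim.

*Part 2.* Let $k_n$ be the largest $k\ge1$ with $n^2\rho^k\ge r^{1/2}$, or 1 if there is none. Condition 4.1 holds for $k_n$. By (12), $E(N_{k_n+1})\le Cr^{1/2}$, so $\mathrm{pr}(\hat k\le k_n)\to1$.

The differences inside the absolute values on the left of (7) and (10) are martingales in $k$, and their $L^1$ norms at $k_n$ tend to zero. By Doob's inequality, they tend to zero in probability uniformly over $1\le k\le k_n$. In particular they do so at $\hat k$. The rest of the two proofs is unchanged.

*Part 3.* The upper bound is $\hat k\le k_n$. For the lower bound, take the largest $k$ with $n^2\rho^k\ge r^2$. The first and last thirds of the sequence are asymptotically independent in total variation. By part 1, they contain at least $r$ matching pairs with probability tending to one. Since $N_k$ is non-increasing in $k$, this gives $\hat k\ge k$. ∎

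## Supplement F: Proofs for Section 5

**Proof of Theorem 5.1.** If $N_k(y)=0$, each $k$-block of $y$ has at most one successor. The point mass at $y$ then belongs to $\mathcal M_k$, so $\phi(y)\le\alpha$. This proves part 1.

For part 2, place $n$ independent draws from $F_0$ and then $n$ from $F_1$ around a circle. Read $n$ letters from a uniformly chosen starting point. The result has the averaged alternative law.

Suppose that the circular word has no repeated $k$-block. Given the word, the reading is then a stationary member of $\mathcal M_k$. From blocks not on the circle, let the next letter be uniform. The circle is then the only recurrent class. Mixing the kernel with a vanishing proportion of the uniform kernel gives positive kernels whose stationary laws converge to this one. So the rejection probability given the word is at most $\alpha$.

It remains to bound the probability of a repeat. There are at most $2n^2$ pairs of disjoint blocks, and each agrees with probability at most $\rho^k$. At each lag $h<k$ there are $2n$ pairs. Agreement at lag $h$ forces $k+h$ letters to be constant on residue classes modulo $h$, each of size at least two. By Hölder's inequality this has probability at most $\rho^{(k+h)/2}$. Summing over $h$ gives the bound. ∎

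**Proof of Theorem 5.2.** Take $f_n=n^{-1/2}h$. Under $P$, the terms $h(y_{t-1},y_t)$ are bounded, stationary, ergodic martingale differences. So $W_n$ converges to a Brownian motion, and $U_n(\lambda)$ converges to $N(0,\delta^2)$.

A Taylor expansion shows that the log likelihood ratio of (3) with respect to $P$ is

$$U_n(\lambda)-\delta^2/2+o_p(1).$$

By Le Cam's lemmas, the alternative is contiguous, and under it $U_n(\lambda)$ converges to $N(\delta^2,\delta^2)$. The Neyman–Pearson power therefore tends to $\Phi\{\delta-\Phi^{-1}(1-\alpha)\}$. It bounds $\beta_n(k)$, since the chain $P$ belongs to $\mathcal M_k$.

In the first regime, $n^2\rho^k\to\infty$. By Proposition 4.5 and Theorem 4.4 with $Z=U_n(\lambda)$, the test $\{p_k\le\alpha\}$ attains this limit.

In the second regime, $n^2\rho^k\to0$. By Proposition 4.5 and contiguity, $N_k=0$ with probability tending to one under (3). Theorem 5.1 gives $\limsup\beta_n(k)\le\alpha$, and the constant test has power $\alpha$. ∎

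**Proof of Theorem 5.3.** Fix a large $B$. In probability, $\bar f_b\to0$ when $(b+2)\ell\le\tau$, and $\bar f_b\to1$ when $b\ell\ge\tau$. At most two indices are of neither kind. Hence

$$\|\bar f\|_*\ge\frac\tau n\Big(1-\frac\tau n\Big)-\frac CB-o_p(1).$$

For every large fixed $j$, we thus have $\Delta_{B_j}\ge\varepsilon/4$ with probability tending to one. On this event $p_k^*\le60/(2^j\varepsilon)$. Let $j\to\infty$. ∎

**Proof of Theorem 5.4.** We use Theorem 1 of Chan et al. (2014). For two distributions on $K$ values, deciding with error probability at most $1/3$ whether they are equal or at $\ell_1$ distance at least $x$ requires, and is possible with, a number of independent draws of order $\max(K^{2/3}x^{-4/3},K^{1/2}x^{-2})$.

*Upper bound.* Let $n/n^*\to\infty$. Take $g$ to be the majority vote of their test over disjoint subsamples. For fixed $B$, both error probabilities of $g$ tend to zero uniformly.

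We next check $E_B$. Since $d_{\rm TV}(F_0,F_1)\le1/2$, there is a distribution $\nu$ with $F_0,F_1\ge\nu/2$. Each observation can thus be generated by drawing from $\nu$ with probability $1/2$. Each $J_b$ contains $\lfloor\ell/k\rfloor$ disjoint blocks, and each block is drawn entirely from $\nu$ with probability $2^{-k}$.

So, with probability tending to one, each stretch contains $s$ independent draws from $\nu^{\otimes k}$, where $s$ is of order $n$. This law has collision probability $c\ge K^{-k}$. For these draws, (11) holds with $\|\mu\|^2=s^2c$ and $\|\Gamma\|_F\le2sc^{1/2}$. Since $sK^{-k/2}\to\infty$, we obtain $\mathrm{pr}(E_B)\to1$ uniformly.

Theorem 5.3 now applies along every sequence of alternatives, so $p_k^*\to0$ in probability uniformly over $\mathcal A(K,\theta)$. Reject when $p_k^*\le\alpha_n$, with $\alpha_n\to0$ slowly enough. Theorem 3.2 bounds the size.

*Lower bound.* Let $n/n^*\to0$. Along a subsequence, either $n=o(K^{k/2})$ or $n=o(K^{2/3}\theta^{-4/3}+K^{1/2}\theta^{-2})$.

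In the first case, let $F_0$ be uniform on $2\lfloor K/2\rfloor$ values and $F_1$ uniform on half of them. Their distance is $1/2$. Revealing the letters in time order shows that any two blocks agree with probability at most $\lfloor K/2\rfloor^{-k}$. So $\mathrm{pr}(N_k>0)\to0$, and Theorem 5.1 applies.

In the second case, take any $p$ and $q$ on $K-1$ values. Form $F_0$ and $F_1$ by mixing each, with weight $1/2$, with a point mass at the remaining value, and let $\tau=\lfloor n/2\rfloor$. The resulting law is in $\mathcal M_k$ if $p=q$, and in $\mathcal A(K,\theta)$ if $\|p-q\|_1\ge4\theta$. It can be simulated from $n$ draws of each of $p$ and $q$. Tests with both errors tending to zero would contradict the lower bound of Chan et al. (2014). ∎
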